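\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\def\maximize{\mathop{\rm maximize}\limits}
\def\minimize{\mathop{\rm minimize}\limits}
\def\ovr{\mathop{\rm over}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\def\A{{\cal A}}
\def\C{{\cal C}}
\def\D{{\cal D}}
\def\F{{\cal F}}
\def\G{{\cal G}}
\def\M{{\cal M}}
\def\N{{\cal N}}
\def\T{{\cal T}}
\def\EE{\mathbb{E}}
\def\TT{\mathbb{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Optimal stopping where Snell envelopes do not exist}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies optimal stopping in a filtration of von Neumann algebras. There, Snell envelopes fail to exist and extreme randomized stopping times need not be stopping times. We show that, for positive rewards, stopping times nevertheless attain half the value of the convex relaxation, and that this factor is sharp. The proof rounds a randomized stopping time by means of an operator-valued martingale. We deduce that a positive process is of class $(D)$ if and only if it is dominated by a closed martingale, and that the resulting dual value is at most twice the optimal stopping value. The construction also gives noncommutative versions of Bismut's norm identity, the Krengel--Sucheston prophet inequality and the Doob--Meyer decomposition.
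\end{abstract}

\section{Introduction}

Let $\M$ be a von Neumann algebra on a separable Hilbert space with a faithful normal tracial state $\tr$. Let $(\M_t)_{t\in\TT}$ be an increasing family of unital von Neumann subalgebras indexed by a totally ordered set, and let $E_t$ be the trace-preserving conditional expectation onto $\M_t$. A {\em process} is a family of self-adjoint operators $R_t\in L^1(\M_t)$. We study the problem
\begin{equation}\label{os}\tag{OS}
\maximize\quad \tr R_p\quad\ovr\quad p\in\T,\qquad\text{where}\quad R_p:=\sum_t p_tR_tp_t.
\end{equation}
Here $\T$ is the set of {\em stopping times}, that is, families of mutually orthogonal projections $p_t\in\M_t$ of which finitely many are nonzero. These are the simple ones among the usual stopping times of noncommutative probability; see e.g.\ \cite{bl86,ps87,luc02}.

When $\M$ is commutative, $p_t$ is the indicator of $\{\tau=t\}$, and \eqref{os} is the classical problem with zero reward for never stopping. When $\M$ consists of random matrices, \eqref{os} asks for an online allocation of orthogonal subspaces. When the filtration is constant and the $R_t$ are weighted density matrices, it asks for the projective measurement that best discriminates between given quantum states.

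The classical theory rests on the Snell envelope, the least supermartingale above $R$. For a constant filtration of matrices and two dates, its initial value would be the least upper bound of $R_1$ and $R_2$. By Kadison's theorem \cite{kad51}, this exists only if $R_1$ and $R_2$ are comparable.

Pennanen and Perkki\"o \cite{pp18} treat the classical problem without Snell envelopes. They relax it to a linear problem, identify the extreme points of the feasible set with stopping times, and dualize. The relaxation and its dual make sense for operators. They read
\begin{equation}\label{ros}\tag{ROS}
\maximize\quad \langle R,a\rangle:=\sum_t\tr(R_ta_t)\quad\ovr\quad a\in\C,
\end{equation}
where $\C$ is the set of {\em randomized stopping times}, the finitely supported families of positive operators $a_t\in\M_t$ with $\sum_ta_t\le1$, and
\begin{equation}\label{dos}\tag{DOS}
\inf\{\tr y\mid y\in L^1(\M)_+,\ R_t\le E_ty\ \text{ for all }t\}.
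\end{equation}
The identification of extreme points, however, breaks down. If $u_1,u_2,u_3$ are unit vectors in the plane at angles of $120$ degrees, then $a_n=\frac23u_nu_n^*$ is an extreme point of $\C$ for the constant filtration of $2\times2$ matrices. It is thus not clear whether \eqref{ros} and \eqref{dos} say anything about \eqref{os} that is uniform in the dimension and the horizon.

Our main result is that, for every positive process of class $(D)$,
\[
\sup\eqref{os}\ \le\ \sup\eqref{ros}\ =\ \inf\eqref{dos}\ \le\ 2\sup\eqref{os},
\]
and that the constant $2$ cannot be reduced. The closest earlier result that we know of is that of Kotowski and Oszmaniec \cite{ko25}. It concerns constant filtrations of matrices, relies on the solution of the Kadison--Singer problem, and gives the constant $50$.

The extreme point argument is replaced by an explicit rounding procedure. At each date, we transport $a_t$ into the part of the space that has not yet been stopped, and cut it at a random spectral level. The transport operators form a martingale, so a variance identity shows that no reward is lost on average. An operator inequality, preserved at each step, guarantees that there is enough room as long as $\sum_ta_t\le\frac12$.

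Section~\ref{sec:pos} proves the inequality between \eqref{os} and \eqref{ros} and its sharpness. Section~\ref{sec:sign} extends Bismut's theorem on the norm of processes, and Section~\ref{sec:ind} gives a prophet inequality for independent operators. The last section characterizes class $(D)$ by martingale domination and completes the duality.

\section{Positive processes}\label{sec:pos}

For a self-adjoint $z$, the operators $z^+$ and $z\wedge L$ are defined by functional calculus. Since $\tr z^+=\max\{\tr(za)\mid 0\le a\le 1\}$, the function $z\mapsto\tr z^+$ is increasing and continuous on the self-adjoint part of $L^1(\M)$. Note also that $\T\subset\C$ and $\tr R_p=\langle R,p\rangle$.

We begin with duality for finitely many dates. For constant filtrations, this is the duality of Holevo \cite{hol73} and Yuen, Kennedy and Lax \cite{ykl75}; see also \cite{jun02}.

\begin{lemma}\label{lem:dual}
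Let $t_1,\ldots,t_m\in\TT$, not necessarily distinct, and let $X_i\in L^1(\M_{t_i})$ be self-adjoint. Then
\begin{multline*}
\inf\{\tr y\mid y\in L^1(\M)_+,\ X_i\le E_{t_i}y\ \text{ for all }i\}\\
=\max\Big\{\sum_i\tr(X_ia_i)\ \Big|\ a_i\in(\M_{t_i})_+,\ \sum_ia_i\le1\Big\}.
\end{multline*}
If the $X_i$ are bounded, the infimum may be restricted to bounded $y$.
\end{lemma}

\begin{proof}
For feasible $y$ and $a$, we have $\sum_i\tr(X_ia_i)\le\sum_i\tr(ya_i)\le\tr y$. Denote the infimum by $v(X)$. The function $v$ is sublinear, and the choice $y=\sum_iX_i^+$ shows that $0\le v(X)\le\sum_i\|X_i\|_1$. By Hahn--Banach, there is a continuous linear functional that is dominated by $v$ and agrees with $v$ at $X$. It is given by self-adjoint $a_i\in\M_{t_i}$. Since $v$ vanishes on negative families, $a_i\ge0$. Since $v((E_{t_i}y)_i)\le\tr y$ for all $y\ge0$, we have $\sum_ia_i\le1$.

If the $X_i$ are bounded and $y$ is feasible, then
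\[
y\wedge L+\sum_i\big(X_i-E_{t_i}(y\wedge L)\big)^+
\]
is bounded and feasible. Its trace is at most $\tr y+m\tr(y-L)^+$, which tends to $\tr y$ as $L\to\infty$.
\end{proof}

We now describe the rounding procedure. Fix $t_1<\dots<t_N$ and abbreviate $\M_{t_n}$ to $\M_n$. We work on an auxiliary probability space with expectation $\EE$. Measurability and expectations of random operators are understood in the weak sense. By separability, products and Borel functional calculus preserve measurability.

Let $\A_1,\ldots,\A_N$ be $\sigma$-algebras and $U_1,\ldots,U_N$ uniform variables on $(0,1)$, all independent. Let $\G_n$ be generated by $\A_k$ and $U_k$ for $k\le n$. Let $a_n$ be an $\A_n$-measurable random element of $\M_n$ with $0\le a_n\le1$. The $a_n$ will be deterministic except in Section~\ref{sec:ind}. Set
\[
\bar a_n:=\EE a_n,\qquad B_n:=1-2\sum_{k\le n}\bar a_k.
\]
Starting from $K_0=q_0=1$, define
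\begin{equation}\label{eq:rec}
\begin{aligned}
b_n&:=K_{n-1}a_nK_{n-1}^*, & \bar b_n&:=K_{n-1}\bar a_nK_{n-1}^*,\\
p_n&:=1_{(U_n,\infty)}(b_n), & q_n&:=q_{n-1}-p_n,\\
K_n&:=(1-p_n)(1-\bar b_n)^{-1}K_{n-1}.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:round}
Assume that $B_N\ge0$ and that $a_n\le B_{n-1}$ for all $n$. Then \eqref{eq:rec} is well defined, $p$ is almost surely a stopping time, and $K$ is a bounded $(\G_n)$-martingale. Moreover,
\begin{equation}\label{eq:inv}
K_nB_nK_n^*\le q_n
\end{equation}
and
\begin{equation}\label{eq:var}
\EE[p_n\mid\A_n]=a_n+\EE[(K_{n-1}-1)a_n(K_{n-1}-1)^*\mid\A_n]\ \ge\ a_n.
\end{equation}
\end{lemma}

\begin{proof}
Assume inductively that $q_{n-1}$ is a projection, that $q_{n-1}$ and $K_{n-1}$ are bounded $\G_{n-1}$-measurable random elements of $\M_n$, and that \eqref{eq:inv} holds for $n-1$. Since $a_n\le B_{n-1}$ and $2\bar a_n=B_{n-1}-B_n\le B_{n-1}$, we get
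\[
0\le b_n\le q_{n-1},\qquad 0\le 2\bar b_n\le q_{n-1}.
\]
The first inequality shows that $p_n\le q_{n-1}$. Thus $p_n\in\M_n$ is orthogonal to $p_1,\ldots,p_{n-1}$, and $q_n$ is a projection. The second shows that $\|(1-\bar b_n)^{-1}\|\le2$ and that $\bar b_n=q_{n-1}\bar b_nq_{n-1}$. As $1-2s\le(1-s)^2$, functional calculus gives
\[
(1-\bar b_n)^{-1}(q_{n-1}-2\bar b_n)(1-\bar b_n)^{-1}\le q_{n-1}.
\]
By the induction hypothesis,
\[
K_{n-1}B_nK_{n-1}^*=K_{n-1}B_{n-1}K_{n-1}^*-2\bar b_n\le q_{n-1}-2\bar b_n.
\]
Combining the last two displays,
\[
K_nB_nK_n^*\le(1-p_n)q_{n-1}(1-p_n)=q_n,
\]
which completes the induction.

Every operator $0\le b\le1$ satisfies $\int_0^11_{(u,\infty)}(b)\,du=b$. Hence
\[
\EE[p_n\mid\G_{n-1}\vee\A_n]=b_n,\qquad \EE[p_n\mid\G_{n-1}]=\bar b_n.
\]
The second identity gives $\EE[K_n\mid\G_{n-1}]=K_{n-1}$, so $\EE K_n=1$ for all $n$. The first gives $\EE[p_n\mid\A_n]=\EE[K_{n-1}a_nK_{n-1}^*\mid\A_n]$. Write $K_{n-1}=1+(K_{n-1}-1)$ and expand. The cross terms vanish because $K_{n-1}$ is independent of $\A_n$ and has mean $1$. This proves \eqref{eq:var}.
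\end{proof}

For scalars, $K$ is the familiar indicator of survival divided by its probability. Boosting the acceptance probability to compensate for earlier acceptances is the idea behind online contention resolution; see \cite{ala14,fsz16}. The moving bound $B_n$ is in the spirit of the matrix barriers of \cite{bss12,cmp16}. Successive spectral cuts inside a decreasing family of projections go back to Cuculescu \cite{cuc71}. What is new here is the combination of the martingale property of $K$ with \eqref{eq:inv}.

\begin{theorem}\label{thm:half}
Let $R$ be a positive process. For every $a\in\C$ there is a $p\in\T$ with $\langle R,a\rangle\le2\langle R,p\rangle$. In particular,
\[
\sup\eqref{os}\le\sup\eqref{ros}\le2\sup\eqref{os}.
\]
If $\TT$ is finite, then \eqref{ros} has a solution and its value equals that of \eqref{dos}.
\end{theorem}

\begin{proof}
The deterministic family $a/2$ satisfies the assumptions of Lemma~\ref{lem:round}, since $B_N\ge0$ and $B_{n-1}\ge B_{n-1}-B_n=a_n$. We obtain a random stopping time with $\EE p_t\ge a_t/2$ for all $t$. As $R$ is positive, $\EE\langle R,p\rangle\ge\frac12\langle R,a\rangle$, so some realization of $p$ has the required property. The last claim is Lemma~\ref{lem:dual}.
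\end{proof}

Lemma~\ref{lem:round} uses neither the trace nor the conditional expectations. The factor $2$ therefore holds in any von Neumann algebra with separable predual, with rewards given by positive normal functionals.

For a constant filtration, Theorem~\ref{thm:half} says that a projective measurement, with no auxiliary system, identifies a quantum state with at least half the optimal probability of success. Oszmaniec, Guerini, Wittek and Ac\'in \cite{ogwa17} showed that every measurement on $\mathbb C^d$ becomes a mixture of projective ones under depolarizing noise of visibility $1/d$. Kotowski and Oszmaniec \cite{ko25} improved $1/d$ to $0.02$ using \cite{mss15}. Their statement is more precise than a domination, since it identifies the noise, but for optimization it gives the factor $50$. De la Salle \cite{dls22} rounds measurements in von Neumann algebras under the assumption that they are already close to projective. None of these results involves a filtration.

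\begin{theorem}\label{thm:sharp}
The constant $2$ in Theorem~\ref{thm:half} is best possible, even for finite sequences of i.i.d.\ random rank-one projections.
\end{theorem}

\begin{proof}
Let $N=d^3$ and $\varepsilon=d^{-1/4}$. Let $u_1,\ldots,u_N$ be independent and uniform on the unit sphere of $\mathbb C^d$, and put $R_n=u_nu_n^*$. Let $\F_n=\sigma(R_1,\ldots,R_n)$, and let $\M_n$ be the algebra of bounded $\F_n$-measurable $d\times d$ matrices, with $\tr=\frac1d\EE\Tr$. Below, $o(1)$ refers to $d\to\infty$.

The matrices $S_n=\frac dN\sum_{k\le n}R_k$ increase with $n$, and
\[
\EE S_N=1,\qquad \EE\Tr(S_N-1)^2\le d^2/N=1/d.
\]
Hence $P(\|S_N\|>1+\varepsilon)\le d^{-1/2}$. The family
\[
a_n:=\frac d{(1+\varepsilon)N}\,R_n\,1_{\{\|S_n\|\le1+\varepsilon\}}
\]
belongs to $\C$ and satisfies
\begin{equation}\label{eq:low}
\langle R,a\rangle\ge\frac{1-d^{-1/2}}{1+\varepsilon}=1-o(1).
\end{equation}

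Now let $p\in\T$, put $q_n=1-\sum_{k\le n}p_k$, and let $r_n$ be the rank of $q_n$. The projection $q_{n-1}$ is independent of $u_n$. The function $u\mapsto|q_{n-1}u|^2$ is $2$-Lipschitz on the sphere and has mean $r_{n-1}/d$. By L\'evy's concentration inequality \cite{led01}, there are absolute constants $c,C>0$ such that, outside an event of probability $CNe^{-cd\varepsilon^2}=o(1)$,
\[
\Tr(R_np_n)\le|q_{n-1}u_n|^2\le r_{n-1}/d+\varepsilon\quad\text{for all }n.
\]
At the dates where $p_n\ne0$, the numbers $r_{n-1}$ are distinct integers in $(r_N,d]$. Outside the exceptional event, we thus have, with $\rho:=r_N/d$,
\[
\frac1d\sum_n\Tr(R_np_n)\le\frac1d\sum_{r=r_N+1}^d\Big(\frac rd+\varepsilon\Big)\le\frac{1-\rho^2}2+\frac1{2d}+\varepsilon.
\]
The left side never exceeds $1$, so
\begin{equation}\label{eq:up}
\langle R,p\rangle\le\tfrac12\EE(1-\rho^2)+o(1)
\end{equation}
uniformly in $p$. The claim follows from \eqref{eq:low} and \eqref{eq:up}.
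\end{proof}

\section{Signed processes}\label{sec:sign}

Positivity cannot be dropped from Theorem~\ref{thm:half}. To see this, take the constant filtration of $d\times d$ matrices. Let $u_1,\ldots,u_{d+1}$ be the unit vertices of a centered regular simplex, and put $R_n=u_nu_n^*-\kappa(1-u_nu_n^*)$. The family $a_n=\frac d{d+1}u_nu_n^*$ has value $1$. As $\kappa\to\infty$, every limit point of optimal stopping times has $p_n\in\{0,u_nu_n^*\}$. No two of the $u_n$ are orthogonal, so the value of \eqref{os} tends to $1/d$.

What survives for signed processes is an equivalence of norms. It comes from the fact that, for small $a$, the variance term in \eqref{eq:var} is of second order.

\begin{lemma}\label{lem:small}
For every $a\in\C$, there are a random stopping time $p$ and an $a'\in\C$, both vanishing outside the support of $a$, such that
\[
\EE p=\tfrac16a+\tfrac1{12}a'\qquad\text{and}\qquad \EE\tr\sum_tp_t\le\tfrac14\tr\sum_ta_t.
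\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:round} to $a/6$. Then $B_n\ge\frac23$, so $K_nK_n^*\le\frac32$ by \eqref{eq:inv}. This gives
\[
\EE\tr p_n=\tfrac16\EE\tr(K_{n-1}a_nK_{n-1}^*)\le\tfrac14\tr a_n.
\]
By \eqref{eq:var}, the first formula holds with
\[
a_n':=2\,\EE[(K_{n-1}-1)a_n(K_{n-1}-1)^*]\in(\M_n)_+.
\]
Since $K$ is a martingale, $a_n'\le2\,\EE[(K_N-1)a_n(K_N-1)^*]$. Summing over $n$ gives
\[
\sum_na_n'\le2\,\EE[(K_N-1)(K_N-1)^*]=2(\EE K_NK_N^*-1)\le1.\qedhere
\]
\end{proof}

For a process $R$, define
\[
\|R\|_{\D^1}:=\sup_{p\in\T}\|R_p\|_1,\qquad
\pi(R):=\inf\{\tr y\mid y\in L^1(\M)_+,\ -E_ty\le R_t\le E_ty\ \ \forall t\}.
\]

\begin{theorem}\label{thm:norm}
If $\TT$ is finite, then $\|R\|_{\D^1}\le\pi(R)\le24\|R\|_{\D^1}$ for every process $R$.
\end{theorem}

\begin{proof}
If $y$ is feasible for $\pi(R)$, then $\pm R_p\le\sum_tp_t(E_ty)p_t$, so $\|R_p\|_1\le\tr y$.

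For the second inequality, let $\Lambda:=\sup_{a\in\C}|\langle R,a\rangle|$, which is finite. Lemma~\ref{lem:small} gives $a=6\EE p-\frac12a'$, and $|\langle R,p\rangle|\le\|R_p\|_1$. Hence $\Lambda\le6\|R\|_{\D^1}+\frac12\Lambda$, that is, $\Lambda\le12\|R\|_{\D^1}$. By Lemma~\ref{lem:dual}, applied to the operators $R_t$ and $-R_t$, there are $a,\tilde a\in\C$ with $\pi(R)=\langle R,a\rangle-\langle R,\tilde a\rangle\le2\Lambda$.
\end{proof}

In the commutative case, $\pi(R)$ is the infimum of $E\max_t|z_t|$ over all $z$ with optional projection $R$. The two norms are then equal by a theorem of Bismut \cite{bis78}; see \cite[Theorem~8]{pp18}. Theorem~\ref{thm:sharp} shows that equality fails for operators.

For a constant filtration, $\pi$ is the norm of the space $L^1(\M;\ell_\infty)$ of Pisier \cite{pis98} and Junge \cite{jun02}, which stands in for the missing maximal function. Theorem~\ref{thm:norm} says that, up to a universal constant, this norm can be computed as it is for functions: split the identity into orthogonal projections and select one term of the sequence on each.

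\section{Independent processes}\label{sec:ind}

Let $\N$ be an algebra satisfying the assumptions made on $\M$, and let $R_1,\ldots,R_N$ be independent integrable random elements of $L^1(\N)_+$. Put $\F_n=\sigma(R_1,\ldots,R_n)$ and $\M_n=L^\infty(\F_n)\bar\otimes\N$. In \eqref{os}, a gambler now sees the operators one at a time and irrevocably assigns to each a projection orthogonal to the earlier ones.

A prophet sees the whole sequence and may use any positive operators $\alpha_n\in\M_N$ with $\sum_n\alpha_n\le1$. By Lemma~\ref{lem:dual}, the prophet's value is
\[
W:=\inf\{\EE\tr y\mid y\in L^1(\M_N),\ R_n\le y\ \text{ for all }n\},
\]
where $\tr$ denotes the trace of $\N$. For scalars, $W=\EE\max_nR_n$.

\begin{theorem}\label{thm:prophet}
We have $W\le3\sup\eqref{os}$. No constant smaller than $1+\sqrt2$ is valid for random matrices of all sizes.
\end{theorem}

\begin{proof}
Let $\alpha$ be optimal for the prophet, and set
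\[
\A_n=\sigma(R_n),\qquad a_n=\tfrac13\EE[\alpha_n\mid\A_n].
\]
Then $a_n\le\frac13$ and $\sum_n\bar a_n\le\frac13$, so $a_n\le\frac13\le B_N\le B_{n-1}$. Lemma~\ref{lem:round}, applied to the constant filtration $\N$, gives
\[
\sum_n\EE\tr(R_np_n)\ge\sum_n\EE\tr(R_na_n)=W/3.
\]
Here $p_n$ is a function of $R_1,\ldots,R_n$ and $U_1,\ldots,U_n$. By Fubini's theorem, some fixed value of $(U_1,\ldots,U_N)$ gives an element of $\T$ that does at least as well.

For the lower bound, take the sequence from Theorem~\ref{thm:sharp} and append the scalar reward $R_{N+1}=\lambda d\,1_G$. Here $\lambda>0$, and $G$ is an independent event of probability $1/d$. The prophet can take $\alpha_{N+1}=1$ on $G$ and use the family in \eqref{eq:low} elsewhere, so $W\ge1+\lambda-o(1)$. The gambler's expected last reward is at most $\lambda\EE\rho$. By \eqref{eq:up}, the gambler's total is at most
\[
\EE\Big[\frac{1-\rho^2}2+\lambda\rho\Big]+o(1)\le\frac{1+\lambda^2}2+o(1).
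\]
For $\lambda=\sqrt2-1$, the ratio $2(1+\lambda)/(1+\lambda^2)$ equals $1+\sqrt2$.
\end{proof}

For scalars, the best constant is $2$ by the prophet inequality of Krengel, Sucheston and Garling \cite{ks78}. The passage from $\alpha_n$ to $\EE[\alpha_n\mid R_n]$ is the ex ante relaxation used in \cite{ala14,fsz16}, and the rare last reward is borrowed from the classical extremal example. Theorem~\ref{thm:prophet} shows that a dimension-free prophet inequality holds for operators, but not with the scalar constant. We have not determined the best constant in $[1+\sqrt2,3]$.

\section{Duality}\label{sec:dual}

We return to an arbitrary totally ordered $\TT$, for example $[0,T]$. A positive process $R$ is of {\em class $(D)$} if the operators $R_p$ are uniformly integrable, that is, if
\[
\eta(k):=\sup_{p\in\T}\tr(R_p-k)^+\to0\quad\text{as }k\to\infty.
\]
The proof of duality in \cite[Theorem~13]{pp18} starts from a majorization of class $(D)$ processes taken from \cite[Appendix~I]{dm82}. For operators, such a majorization has to be proved. The first step is to pass from stopping times to randomized ones. Define
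\[
\delta(k):=\sup_{a\in\C}\langle R-k,a\rangle,
\]
so that $\delta(0)=\sup\eqref{ros}$.

\begin{lemma}\label{lem:ui}
If $R$ is positive and of class $(D)$, then $\delta(0)<\infty$ and $\delta(k)\to0$ as $k\to\infty$.
\end{lemma}

\begin{proof}
For $p\in\T$ and $e=\sum_tp_t$, we have $\langle R-k,p\rangle=\tr(e(R_p-k))\le\eta(k)$. Given $a\in\C$, Lemma~\ref{lem:small} and the positivity of $R$ yield
\[
\tfrac16\langle R,a\rangle\le\EE\langle R,p\rangle\le\eta(k)+\tfrac k4\tr\sum_ta_t.
\]
Thus $\delta(3k/2)\le6\eta(k)$. Finally, $\delta(0)\le k+\delta(k)$.
\end{proof}

The next lemma is an operator version of the Garsia--Neveu estimate for potentials; see \cite[Chapter~VI]{dm82}. The first passage time of the classical proof is replaced by a randomized stopping time built from an operator monotone function.

\begin{lemma}\label{lem:energy}
Let $H_1,\ldots,H_N$ be a positive supermartingale along $t_1<\dots<t_N$. Put
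\[
H_{N+1}=0,\qquad \Delta_n=H_n-E_nH_{n+1},\qquad y=\sum_n\Delta_n.
\]
Then $E_ny=H_n+\sum_{m<n}\Delta_m$ and $\tr y=\tr H_1$. Moreover, for all $k\ge0$ and $\lambda>0$,
\[
\tr(y-\lambda)^+\le2\sup_a\langle H-k,a\rangle+\frac{2k}\lambda\tr y,
\]
where $a$ ranges over the elements of $\C$ supported on $\{t_1,\ldots,t_N\}$.
\end{lemma}

\begin{proof}
We have $\Delta_n\ge0$ and $H_m=E_m\sum_{n\ge m}\Delta_n$, which gives the first two claims. Replacing each $\Delta_n$ by $\Delta_n\wedge L$ decreases $H$, and the corresponding sums converge to $y$ in $L^1$. We may therefore assume that the $\Delta_n$ are bounded.

Let $A_n=\sum_{m\le n}\Delta_m$ and $f(s)=s-\lambda\log(1+s/\lambda)$. The derivative $f'(s)=1-\lambda(\lambda+s)^{-1}$ is operator monotone on $[0,\infty)$. Hence
\[
a_n:=f'(A_n)-f'(A_{n-1})
\]
is a positive element of $\M_n$. The sum $\sum_na_n=f'(y)$ is bounded both by $1$ and by $y/\lambda$. In particular, $a\in\C$. For $u\in[0,1]$,
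\[
\frac d{du}\tr f(A_{n-1}+u\Delta_n)=\tr\big(f'(A_{n-1}+u\Delta_n)\Delta_n\big)\le\tr\big(f'(A_n)\Delta_n\big).
\]
Integrating in $u$ and summing over $n$ gives
\[
\tr f(y)\le\sum_n\sum_{m\le n}\tr(a_m\Delta_n)=\langle H,a\rangle\le\langle H-k,a\rangle+\frac k\lambda\tr y.
\]
It remains to note that $(s-\lambda)^+\le2f(s)$, because $f\ge0$ and $f'\ge\frac12$ on $[\lambda,\infty)$.
\end{proof}

We will use the following compactness fact. Let $(y_\alpha)$ be a bounded net in $L^1(\M)_+$ with
\begin{equation}\label{eq:wc}
\lim_{\lambda\to\infty}\limsup_\alpha\tr(y_\alpha-\lambda)^+=0.
\end{equation}
Then a subnet converges weakly in $L^1(\M)$. Indeed, Banach--Alaoglu gives a cluster point $\phi\in\M^*_+$, and
\[
\phi(z)\le\lambda\tr z+\limsup_\alpha\tr(y_\alpha-\lambda)^+\quad\text{for }0\le z\le1.
\]
By \eqref{eq:wc}, $\phi$ is normal.

\begin{theorem}\label{thm:dual}
A positive process $R$ is of class $(D)$ if and only if there is a $y\in L^1(\M)_+$ with $R_t\le E_ty$ for all $t$. In that case,
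\[
\sup\eqref{os}\le\sup\eqref{ros}=\inf\eqref{dos}\le2\sup\eqref{os}.
\]
\end{theorem}

\begin{proof}
Suppose first that such a $y$ exists. From $y\le k+(y-k)^+$ we get
\[
R_p\le k+\sum_tp_tE_t[(y-k)^+]p_t.
\]
Thus $\eta(k)\le\tr(y-k)^+$, and $R$ is of class $(D)$. Also, $\langle R,a\rangle\le\tr y$ for every $a\in\C$.

Conversely, let $R$ be of class $(D)$ and fix $\varepsilon\in(0,1)$. In view of Theorem~\ref{thm:half}, it suffices to find a dominating $y$ with $\tr y\le\delta(0)/(1-\varepsilon)$. Put $w_0=1-\varepsilon$ and $k_0=0$. For $j\ge1$, put $w_j=\varepsilon2^{-j}$ and use Lemma~\ref{lem:ui} to choose $k_j\ge0$ with $\delta(k_j)\le2^{-j}w_j$.

Consider the directed set of pairs $\alpha=(F,L)$, where $F\subset\TT$ is finite and nonempty and $L$ is a positive integer. Fix $\alpha$. For $j=0,\ldots,L$, apply Lemma~\ref{lem:dual} to the operators $R_t\wedge L-k_j$, $t\in F$. This gives a bounded $y^j\ge0$ with $\tr y^j\le\delta(k_j)+1/L$ such that
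\[
Y^j_t:=k_j+1/L+E_ty^j\ \ge\ R_t\wedge L+1/L\qquad(t\in F).
\]
The pointwise minimum of the martingales $Y^j$ is not available, so we use their harmonic mean
\[
H_t:=\Big(\sum_{j=0}^Lw_j(Y^j_t)^{-1}\Big)^{-1}.
\]
Since inversion reverses the order and $\sum_jw_j\le1$,
\begin{equation}\label{eq:harm}
R_t\wedge L\le H_t\le Y^j_t/w_j\qquad(t\in F,\ 0\le j\le L).
\end{equation}

The process $H$ is a supermartingale. This is the concavity of parallel sums \cite{ad69,and79}, whose proof we recall. If the $Z_j$ are positive and invertible, $Z=(\sum_jZ_j^{-1})^{-1}$ and $\sum_jc_j=1$, then
\[
\sum_jc_j^*Z_jc_j-Z=\sum_j(c_j-Z_j^{-1}Z)^*Z_j(c_j-Z_j^{-1}Z)\ge0.
\]
For $s<t$ in $F$, apply this with $Z_j=Y^j_t/w_j$ and $c_j=w_j(Y^j_s)^{-1}H_s\in\M_s$. We obtain
\[
E_sH_t\le\sum_jw_j^{-1}c_j^*Y^j_sc_j=H_s.
\]

Let $y_\alpha$ be the operator associated with $H$ in Lemma~\ref{lem:energy}. By \eqref{eq:harm},
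\begin{equation}\label{eq:net}
E_ty_\alpha\ge R_t\wedge L\quad(t\in F),\qquad \tr y_\alpha\le\frac{\delta(0)+2/L}{1-\varepsilon}.
\end{equation}
For $1\le j\le L$ and $a\in\C$ supported on $F$, \eqref{eq:harm} also gives
\[
\Big\langle H-\frac{k_j+1}{w_j},a\Big\rangle\le\frac{\tr y^j}{w_j}\le2^{-j}+\frac1{Lw_j}.
\]
By Lemma~\ref{lem:energy}, it follows that, for every $j\ge1$,
\[
\limsup_\alpha\tr(y_\alpha-\lambda)^+\le2^{1-j}+\frac{2(k_j+1)\delta(0)}{\lambda w_j(1-\varepsilon)}.
\]
Letting $\lambda\to\infty$ and then $j\to\infty$ proves \eqref{eq:wc}. Let $y$ be a weak cluster point of $(y_\alpha)$. The maps $E_t$ are weakly continuous, the positive cone is weakly closed, and $R_t\wedge L\to R_t$ in $L^1$. Thus \eqref{eq:net} gives $E_ty\ge R_t$ for all $t$ and $\tr y\le\delta(0)/(1-\varepsilon)$.
\end{proof}

The above is the operator counterpart of the equality of values in \cite[Theorem~13]{pp18}, which in turn extends the duality of Davis and Karatzas \cite{dk94} and Rogers \cite{rog02}. Unlike in \cite{pp18}, we do not claim that the infimum is attained. Applying the same two lemmas to a supermartingale gives the following.

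\begin{theorem}\label{thm:dm}
A positive supermartingale $R$ is of class $(D)$ if and only if
\[
R_t=E_ty-A_t
\]
for some $y\in L^1(\M)_+$ and some positive increasing process $A$.
\end{theorem}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:dual}. For necessity, let $y_F$ be the operator that Lemma~\ref{lem:energy} associates with the restriction of $R$ to a finite set $F$. Then $\tr y_F\le\delta(0)$ and
\[
\tr(y_F-\lambda)^+\le2\delta(k)+2k\delta(0)/\lambda.
\]
By Lemma~\ref{lem:ui}, the net $(y_F)$ satisfies \eqref{eq:wc}, so it has a weak cluster point $y$. For $s<t$ in $F$, Lemma~\ref{lem:energy} gives
\[
0\le E_sy_F-R_s\le E_ty_F-R_t.
\]
These inequalities pass to the limit, so $A_t:=E_ty-R_t$ is positive and increasing.
\end{proof}

Obtaining the decomposition as a weak limit of discrete ones is due to Rao \cite{rao69}, and noncommutative Doob--Meyer decompositions were studied by Barnett and Wilde \cite{bw88}. The point of Theorem~\ref{thm:dm} is that the required compactness follows from Meyer's original condition, the uniform integrability of the process along stopping times.

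\end{document}
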